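\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\DeclarePairedDelimiter{\abs}{\vert}{\vert}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\minmod}{minmod}
\DeclareMathOperator{\diag}{diag}

\title{Adjoint-free calculation of operator norms\\ with a sublinear number of evaluations}
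\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many evaluations of a linear map $A:\RR^d\to\RR^m$ are needed to compute its operator norm if the adjoint is not available and only $\bigO(\max(m,d))$ numbers can be stored. For general maps, at least order $d$ evaluations are necessary. We show that for the maps which motivate the problem, such as projectors in computed tomography, $\bigO(\eps^{-2}\log^5 d)$ evaluations give the norm up to a factor $1+\eps$. More generally, the cost is $\bigO(K\eps^{-2}\log^5 d)$, where $K$ measures the loss in Schur's bound by row and column sums, and the dependence on $K$ and $\eps$ is optimal up to logarithms. The method builds an unbiased random adjoint from evaluations of $A$ and reads off the norm from the growth of a power iteration that need not approach a singular vector. It also computes the norm of an adjoint mismatch. Finally, for arbitrary matrices with nonnegative entries, we prove that $d^{1/3}$ evaluations are necessary and sufficient for any fixed accuracy, up to logarithmic factors.
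\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the computation of the operator norm $\norm{A}$ of a linear map $A:\RR^d\to\RR^m$ under the restrictions introduced by Bresch, Lorenz, Schneppe and Winkler~\cite{BLSW}. First, the only access to $A$ is a black box $x\mapsto Ax$. Second, there is room for just $\bigO(\max(m,d))$ numbers. Their random search method converges almost surely under these restrictions, but its number of evaluations grows at least linearly with $d$. For general maps no method can avoid this. Our aim is to show that it can be avoided for the maps that arise in their applications, which we describe next.

\subsection{Motivation}
\label{sec:motivation}

Stepsize rules for first order methods need an upper bound for $\norm{A}$. If the adjoint is replaced by some other map $V^*$, they also need $\norm{V}$ and $\norm{A-V}$~\cite{LS}. They do not need singular vectors. Accordingly, we say that a randomized method \emph{computes $\norm{A}$ to accuracy $\eps$} if it returns a number $\hat\sigma$ such that
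\[
  \norm{A}\le\hat\sigma\le(1+\eps)\norm{A}\qquad\text{with probability at least }\tfrac23 .
\]
The median of $\bigO(\log(1/\delta))$ runs then fails with probability at most $\delta$.

Let $\abs{A}$ be the matrix of absolute values of the entries of $A\neq0$, and let $r_{\max}$ and $c_{\max}$ be its largest row sum and its largest column sum. We define
\begin{equation}\label{eq:K}
  \gamma(A)\coloneqq\max_j\sum_{i,l}\abs{A_{ij}}\,\abs{A_{il}},
  \qquad K(A)\coloneqq\frac{\gamma(A)}{\norm{A}^2}.
\end{equation}
Since $\gamma(A)$ is the largest row sum of $\abs{A}^*\abs{A}$, we have Schur's bound
\[
  \norm{A}^2\le\gamma(A)\le r_{\max}\,c_{\max}.
\]
The ratio $K(A)\ge1$ will determine the cost of our method. If $A$ has nonnegative entries, with mean row sum $\bar r$ and mean column sum $\bar c$, then $\norm{A}^2\ge\scp{\one}{A\one}^2/(md)=\bar r\bar c$, and hence
\begin{equation}\label{eq:K-means}
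  K(A)\le\frac{r_{\max}}{\bar r}\cdot\frac{c_{\max}}{\bar c}.
\end{equation}

\paragraph{Leading example: Tomographic projectors.}
By~\eqref{eq:K-means}, a projector with nonnegative weights has a moderate $K(A)$ if no ray is much longer than the average ray and no pixel receives much more weight than the average pixel. For a concrete case take $N\times N$ unit pixels with $N\ge4$, any $n_\theta$ angles, and $N$ centered parallel lines with unit spacing per angle. Let $A_{ij}$ be the length of line $i$ in pixel $j$. Then $r_{\max}\le\sqrt2N$, and $c_{\max}\le2\sqrt2\,n_\theta$ because a pixel meets at most two lines per angle. For each angle at least $\lfloor N/2\rfloor$ lines have length at least $\sqrt3N/2$, so that $\scp{\one}{A\one}\ge n_\theta N^2/3$ and $\norm{A}^2\ge n_\theta N/9$. Thus $K(A)\le36$ at every resolution.

\paragraph{A second example: Rotations.}
A rotation $R$ of an image about a grid point has the entries $A_{ij}=\phi(Ri-j)$, where $i,j$ are grid points and $\phi$ is an interpolation kernel with $\phi(0)=1$. The norm of this map can be noticeably larger than one~\cite{BLSW}. For cubic interpolation some entries are negative. Still, if $\phi$ is bounded and decays exponentially, then $r_{\max}$ and $c_{\max}$ are bounded in terms of $\phi$ alone. Since $\norm{A}\ge1$, so is $K(A)$.

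\subsection{Related work}
\label{sec:related-work}

With an exact adjoint, the power method needs $\bigO(\eps^{-1}\log d)$ steps~\cite{KW}. The adjoint-free method of~\cite{BLSW} has been extended to adjoint mismatches~\cite{BLSW2} and to generalized Rayleigh quotients~\cite{BMSS}. Bresch and Melnyk~\cite{BM} proved that it converges linearly under a spectral gap. They also showed that its contraction factor can be as large as $1-1/(d-1)$, and asked whether another adjoint-free method can avoid this dependence on the dimension.

For general matrices the known results are negative. Sketches for the operator norm must be essentially as large as the matrix~\cite{LW}. Halikias, Hochstenbach and Townsend~\cite{HHT} show that fewer than $d$ evaluations never determine a norm with certainty, and that randomized estimates need $\Omega(\eps^{-2})$ evaluations even for rank one. Linear systems need order $d$ evaluations even if they are perfectly conditioned~\cite{DEM}. The positive results we know of exploit small stable rank or recover the whole map, using smoothness~\cite{BHOT,GO} or sparsity. Recovery of rows with $s$ arbitrary nonzero entries takes at least $s$ evaluations, and for the projector above $s$ is of order $\sqrt d$. We are not aware of an earlier sublinear bound for all matrices with bounded $K(A)$, or for all nonnegative matrices.

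We use several known ideas. A product $Ax$ takes the same linear measurement of all rows of $A$, as in graph sketching~\cite{AGM}. Our decoder in Section~\ref{sec:details} is a variant of the CountSketch~\cite{CCF}. Its use on nested random subsets follows Indyk and Woodruff~\cite{IW}, and the telescoping sum is that of recursive sketches~\cite{BO} and of multilevel Monte Carlo~\cite{Giles}. Power iterations with a fresh random sparsification in each step are studied in~\cite{KMO,LimWeare,HMWW}; those methods have access to entries of the matrix that is iterated. The lower bounds use the second moment method of detection theory~\cite{IS,BR}, and one of them uses outlier removal in the spirit of~\cite{DV}.

\subsection{Contribution}
\label{sec:contribution}

Our results are the following.
\begin{itemize}
\item If $K(A)\le K$, then $\bigO(K\eps^{-2}\log^5d)$ evaluations suffice to compute $\norm{A}$ to accuracy $\eps$ (Theorem~\ref{thm:main}). In both examples above the cost is polylogarithmic in $d$. The factor $K\eps^{-2}$ is necessary, up to a logarithm, whenever it is smaller than $d$ (Proposition~\ref{prop:lower-K}).
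\item The same method computes $\norm{A-V}$ from evaluations of $A$ and $V^*$ (Corollary~\ref{cor:mismatch}).
\item For every matrix with nonnegative entries and fixed $\eps$, $\bigO(d^{1/3}\log^4d)$ evaluations suffice (Theorem~\ref{thm:nonneg}). The exponent $1/3$ is optimal, even for adaptive methods with exact arithmetic and unlimited storage (Theorem~\ref{thm:lower-nonneg}).
\end{itemize}
All our methods store $\bigO(\max(m,d))$ numbers and perform $\bigO(\max(m,d))$ operations per evaluation. They do not return a nearly maximizing vector, and they cannot: this takes about $d/2$ evaluations even for nonnegative $A$ with $K(A)\le2$ (Proposition~\ref{prop:lower-vector}). So for bounded $K(A)$ the question from~\cite{BM} has a positive answer for the norm and a negative answer for the singular vector.

\subsection{Notation}
\label{sec:notation}

Vector norms are Euclidean unless marked otherwise, $\norm{A}_F$ is the Frobenius norm, $A^*$ is the adjoint, $e_j$ are the unit vectors and $\one$ is the vector of ones. Absolute values and the relation $\le$ are meant entrywise, while $\preceq$ is the semidefinite order. For $T\subset\{1,\dots,d\}$, the projection onto the coordinates in $T$ is $P_T$. A \emph{sign vector} is a uniformly distributed element of $\{-1,1\}^d$. We write $\minmod(t_0,\dots,t_b)$ for the point of the interval $[\min_r t_r,\max_r t_r]$ closest to zero. It is the argument of smallest modulus if all arguments have the same sign, and zero otherwise. Throughout, $d\ge2$ and $0<\eps\le1$, and the constants in $\bigO(\cdot)$ are absolute.

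\section{Calculation of $\norm{A}$ with random adjoints}
\label{sec:method}

Appending zero columns changes neither $\norm{A}$ nor $\gamma(A)$, so in this section we assume $d=2^b$. Let $W\in\RR^{m\times d}$ be a random matrix. We call $W^*$ a \emph{random adjoint of $A$ with variance $\nu$} if
\begin{equation}\label{eq:random-adjoint}
  \EE W=A\qquad\text{and}\qquad\EE\norm{(W-A)x}^2\le\nu\norm{x}^2\quad\text{for all }x\in\RR^d .
\end{equation}
The mean of $s$ independent copies of $W^*$ is a random adjoint with variance $\nu/s$. Our method is a power iteration whose adjoint is mismatched at random:
\begin{enumerate}
\item Sample $x^0\sim\cN(0,I_d)$.
\item For $k=1,\dots,n$ draw a new random adjoint $W_k^*$ and set $x^k=W_k^*Ax^{k-1}$.
\item Return $\hat\sigma=(20\norm{x^n})^{1/(2n)}$.
\end{enumerate}

\begin{remark}[The variance is measured on the other side]
The method applies $W^*$, but~\eqref{eq:random-adjoint} controls $W$. The vector $W^*y$ may be very far from $A^*y$. We only know that $\scp{W^*y}{x}$ is close to $\scp{A^*y}{x}$ for each fixed $x$. This weak requirement is what makes random adjoints cheap.
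\end{remark}

\begin{remark}[Gaussian directions]
The obvious candidate is $W^*y=\scp{y}{Ag}g$ with $g\sim\cN(0,I_d)$. It satisfies $\EE\norm{(W-A)x}^2=\norm{A}_F^2\norm{x}^2+\norm{Ax}^2$, so its variance is $d+1$ already for $A=I_d$. The construction below replaces $\norm{A}_F^2$ by $\gamma(A)$, up to a logarithm. It is linear in $y$ but nonlinear in the answers of the black box.
\end{remark}

\subsection{Details of the random adjoint}
\label{sec:details}

We start with a rough estimate of the columns of $A$ in a given set $T$. Draw independent sign vectors $\xi^0,\dots,\xi^b$, evaluate $z^r=AP_T\xi^r$, and define $A_T\in\RR^{m\times d}$ by
\begin{equation}\label{eq:decoder}
  (A_T)_{ij}\coloneqq\minmod\bigl(\xi^0_jz^0_i,\dots,\xi^b_jz^b_i\bigr)\quad\text{for }j\in T
\end{equation}
and $(A_T)_{ij}\coloneqq0$ for $j\notin T$.

\begin{lemma}\label{lem:decoder}
For all $i$ and all $j\in T$ it holds that
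\[
  \EE\bigl((A_T)_{ij}-A_{ij}\bigr)^2\le\sum_{l\in T\setminus\{j\}}\Bigl(\abs{A_{ij}}\,\abs{A_{il}}+\frac{A_{il}^2}{d}\Bigr).
\]
\end{lemma}
\begin{proof}
Put $a=A_{ij}$, $\hat a=(A_T)_{ij}$ and $\lambda=\sum_{l\in T\setminus\{j\}}\abs{A_{il}}$. Then
\[
  \xi^r_jz^r_i=a+\eta_r\qquad\text{with}\qquad\eta_r=\sum_{l\in T\setminus\{j\}}A_{il}\,\xi^r_l\xi^r_j .
\]
The variables $\eta_0,\dots,\eta_b$ are independent, symmetric and bounded by $\lambda$. In particular $\abs{\hat a-a}\le\lambda$. If $\hat a$ lies between $0$ and $a$, we also have $\abs{\hat a-a}\le\abs{a}$, and thus $(\hat a-a)^2\le\abs{a}\lambda$.

Otherwise $\hat a>\max(0,a)$ or $\hat a<\min(0,a)$. In the first case $\hat a=a+\min_r\eta_r$, so all $\eta_r$ are positive and $\abs{\hat a-a}\le\abs{\eta_0}$. In the second case all $\eta_r$ are negative and the same bound holds. Given $\eta_0\ne0$, the probability that $\eta_1,\dots,\eta_b$ all have its sign is at most $2^{-b}=1/d$. Hence these cases contribute at most $\EE\eta_0^2/d$, and $\EE\eta_0^2=\sum_{l\in T\setminus\{j\}}A_{il}^2$.
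\end{proof}

\begin{remark}[Applying $A_T^*$ with linear storage]\label{rem:storage}
The matrix $A_T$ is never formed. While the vectors $\xi^r$ and $z^r$ are generated, we keep for each row $i$ the number $\mu_i=\min_r\abs{z^r_i}$ and the sign pattern of $(z_i^r)_r$, and for each column $j$ the pattern $p_j=(\xi^r_j)_r$. Each pattern is one integer of $b+1$ bits. By~\eqref{eq:decoder}, $(A_T)_{ij}=\pm\mu_i$ if row $i$ has the pattern $\pm p_j$, and $(A_T)_{ij}=0$ otherwise. (If some $z_i^r$ vanishes, then $\mu_i=0$ and the pattern is irrelevant.) Let $t(p)$ be the sum of $\mu_iy_i$ over all rows with pattern $p$. This is a table with $2d$ entries, and
\[
  (A_T^*y)_j=t(p_j)-t(-p_j)\qquad\text{for }j\in T .
\]
\end{remark}

The estimate $A_T$ is biased, and it misses entries that are small compared to the rest of their row in $T$. We remove the bias by halving $T$ repeatedly. Let $T_0=\{1,\dots,d\}$ and let $T_{\ell+1}$ be a uniformly chosen subset of $T_\ell$ of half the size, so that $T_b$ has one element. With new sign vectors on each level we set
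\begin{equation}\label{eq:W}
  W\coloneqq 2^bAP_{T_b}-\sum_{\ell=0}^{b-1}2^\ell A_{T_\ell}S_\ell,
  \qquad S_\ell\coloneqq 2P_{T_{\ell+1}}-P_{T_\ell}.
\end{equation}
Algorithm~\ref{alg:adjoint} applies $W^*$ to a vector and uses $b^2+b+1$ evaluations of $A$.

\begin{algorithm}[htb]
\caption{Application of a random adjoint to $y\in\RR^m$}\label{alg:adjoint}
\begin{algorithmic}[1]
\State Initialize $T=\{1,\dots,d\}$ and $x=0\in\RR^d$.
\For{$\ell=0,\dots,b-1$}
  \State Calculate $c=A_T^*y$ with new sign vectors, as in Remark~\ref{rem:storage}.
  \State Sample $T'\subset T$ with $\abs{T'}=\abs{T}/2$ uniformly.
  \State Update $x\gets x-2^\ell(2P_{T'}-P_T)c$ and $T\gets T'$.
\EndFor
\State \textbf{return} $x+d\scp{Ae_j}{y}e_j$, where $T=\{j\}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:adjoint}
With $W$ from~\eqref{eq:W}, the matrix $W^*$ is a random adjoint of $A$ with variance $4b\,\gamma(A)$.
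\end{proposition}
\begin{proof}
The sum $\sum_{\ell<b}2^\ell S_\ell$ telescopes to $2^bP_{T_b}-I_d$. Since $S_\ell=P_{T_\ell}S_\ell$, this gives
\begin{equation}\label{eq:martingale}
  W-A=\sum_{\ell=0}^{b-1}2^\ell R_\ell S_\ell,\qquad R_\ell\coloneqq AP_{T_\ell}-A_{T_\ell}.
\end{equation}
Let $\cF_\ell$ be generated by $T_0,\dots,T_\ell$ and the sign vectors of the levels $0,\dots,\ell$. It determines $R_\ell$ and the earlier terms of~\eqref{eq:martingale}. Given $\cF_\ell$, the diagonal $\omega$ of $S_\ell$ is a uniformly distributed sign pattern on $T_\ell$ with sum zero. With $t=\abs{T_\ell}\ge2$, it has mean zero and covariance
\[
  \tfrac{t}{t-1}\bigl(P_{T_\ell}-\tfrac1tP_{T_\ell}\one\one^*P_{T_\ell}\bigr)\preceq2P_{T_\ell}.
\]
Hence the terms of~\eqref{eq:martingale} are martingale differences, and $\EE W=A$. From $R_\ell S_\ell x=R_\ell\diag(x)\omega$ and the orthogonality of martingale differences we get
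\[
  \EE\norm{(W-A)x}^2\le2\sum_{\ell=0}^{b-1}4^\ell\,\EE\sum_{j\in T_\ell}x_j^2\sum_i(R_\ell)_{ij}^2 .
\]
We apply Lemma~\ref{lem:decoder} conditionally on $T_\ell$. For $l\ne j$ we have $\PP(j,l\in T_\ell)\le4^{-\ell}$, which cancels the factor $4^\ell$. Thus
\[
  \EE\norm{(W-A)x}^2\le2b\sum_jx_j^2\sum_{i,l}\Bigl(\abs{A_{ij}}\,\abs{A_{il}}+\frac{A_{il}^2}{d}\Bigr)
  \le2b\Bigl(\gamma(A)+\frac{\norm{A}_F^2}{d}\Bigr)\norm{x}^2 ,
\]
and $\norm{A}_F^2/d\le\norm{A}^2\le\gamma(A)$ finishes the proof.
\end{proof}

\begin{remark}[Precision]
Algorithm~\ref{alg:adjoint} does not hide information in the digits of real numbers. It evaluates $A$ at vectors with entries in $\{-1,0,1\}$. Since $\minmod$ is $1$-Lipschitz in the maximum norm, errors of size $\delta$ in the entries of the answers change the entries of $W$ by at most $2d\delta$.
\end{remark}

\subsection{Growth of the iterates}
\label{sec:growth}

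We have little control over the direction of $x^k$. To control its length, we let the adjoint of the whole product act on fixed vectors. There the factors appear in the form covered by~\eqref{eq:random-adjoint}.

\begin{lemma}\label{lem:growth}
Let $M\in\RR^{d\times d}$ be symmetric, positive semidefinite and nonzero. Let $G_1,\dots,G_n$ be independent random matrices with
\[
  \EE G_k=M\qquad\text{and}\qquad\EE\norm{G_k^*u}^2\le e^{1/(100n)}\norm{M}^2\norm{u}^2\quad\text{for all }u\in\RR^d .
\]
Let $x^0\sim\cN(0,I_d)$ be independent of them and $x^n=G_n\cdots G_1x^0$. Then, with probability at least $5/6$,
\[
  \norm{M}^n\le20\norm{x^n}\le400\sqrt d\,\norm{M}^n .
\]
\end{lemma}
\begin{proof}
By scaling we assume $\norm{M}=1$. Let $Z=G_n\cdots G_1$. Taking expectations over one factor at a time gives
\[
  \EE\norm{Z^*u}^2\le e^{1/100}\norm{u}^2\le1.011\norm{u}^2
\]
for every fixed $u$. Therefore $\EE\norm{x^n}^2=\sum_j\EE\norm{Z^*e_j}^2\le1.011\,d$, and by Markov's inequality $\norm{x^n}>20\sqrt d$ has probability at most $0.003$.

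Now let $v$ be a unit vector with $Mv=v$. Then $\EE Z^*v=v$, so that
\[
  \EE\norm{Z^*v-v}^2=\EE\norm{Z^*v}^2-1\le0.011 .
\]
Hence $\norm{Z^*v}<1/2$ has probability at most $0.044$. Given $Z$, the number $\scp{x^n}{v}=\scp{x^0}{Z^*v}$ is a centered normal variable with standard deviation $\norm{Z^*v}$. If the latter is at least $1/2$, then $\abs{\scp{x^n}{v}}<1/20$ has probability at most $0.08$. The three probabilities add up to less than $1/6$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $A\in\RR^{m\times d}$ satisfy $K(A)\le K$, and set
\[
  n=\bigl\lceil\eps^{-1}\ln(400\sqrt d)\bigr\rceil,\qquad s=\lceil400\,bKn\rceil .
\]
Run steps 1--3, where $W_k^*$ is applied by averaging $s$ independent calls of Algorithm~\ref{alg:adjoint}. Then $\norm{A}\le\hat\sigma\le(1+\eps)\norm{A}$ with probability at least $5/6$. The method uses
\[
  \bigO\bigl(K\eps^{-2}\log^5d\bigr)
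\]
evaluations of $A$ and stores $\bigO(\max(m,d))$ numbers.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:adjoint}, $W_k^*$ has variance $\nu=4b\gamma(A)/s\le\norm{A}^2/(100n)$. The matrices $G_k=W_k^*A$ have mean $M=A^*A$, and
\[
  \EE\norm{G_k^*u}^2\le\norm{A}^2\,\EE\norm{W_ku}^2\le\norm{A}^2\bigl(\norm{A}^2+\nu\bigr)\norm{u}^2\le e^{1/(100n)}\norm{M}^2\norm{u}^2 .
\]
So with probability at least $5/6$, Lemma~\ref{lem:growth} gives
\[
  1\le\hat\sigma/\norm{A}\le(400\sqrt d)^{1/(2n)}\le e^{\eps/2}\le1+\eps .
\]
The number of evaluations is $n+ns(b^2+b+1)$. The $s$ results can be summed one after another, so the storage bound follows from Remark~\ref{rem:storage}.
\end{proof}

\begin{remark}[Unknown $K$]
If no bound for $K(A)$ is known, one can take $s=bn^2$ and increase $n$. The guarantee then holds for all $n\ge400K(A)$, with $\eps=\ln(400\sqrt d)/n$ as soon as this is at most one. In particular, $\hat\sigma$ converges to $\norm{A}$ in probability for every $A$ if medians over an increasing number of runs are used.
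\end{remark}

Applied to a back-projector $V^*$, Theorem~\ref{thm:main} yields $\norm{V}$. For the mismatch we use a random adjoint on both sides.

\begin{corollary}\label{cor:mismatch}
Let $A\ne V$ in $\RR^{m\times d}$ satisfy $\gamma(A)+\gamma(V^*)\le K\norm{A-V}^2$ with $K\ge1$. Then $\norm{A-V}$ can be computed to accuracy $\eps$ with $\bigO(K\eps^{-2}\log^5(m+d))$ evaluations of $A$ and $V^*$ and storage $\bigO(\max(m,d))$.
\end{corollary}
\begin{proof}
Pad both matrices with zeros so that $m=d=2^b$, take $n$ and $s$ as in Theorem~\ref{thm:main}, and let $D=A-V$. Let $W_k^*$ and $U_k^*$ be independent random adjoints of $A$ and $V^*$, each a mean of $s$ copies. Their variances are $\nu=4b\gamma(A)/s$ and $\nu'=4b\gamma(V^*)/s$. The matrix
\[
  G_k=(W_k^*-V^*)(A-U_k^*)
\]
can be applied with the two black boxes and has mean $D^*D$. Moreover, $G_k^*=(D^*-(U_k-V^*))(D+(W_k-A))$, so that
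\[
  \EE\norm{G_k^*u}^2\le(\norm{D}^2+\nu')(\norm{D}^2+\nu)\norm{u}^2\le e^{4bK/s}\norm{D}^4\norm{u}^2 .
\]
Since $4bK/s\le1/(100n)$, we conclude with Lemma~\ref{lem:growth} as before.
\end{proof}

\subsection{Arbitrary nonnegative matrices}
\label{sec:nonneg}

For nonnegative $A$ we have $\gamma(A)=\norm{A^*A\one}_\infty$, and $K(A)$ can be of order $\sqrt d$ if a few columns have very large sums. We reduce $K(A)$ by splitting such columns. The following lemma finds suitable weights.

\begin{lemma}\label{lem:weights}
Let $1\le\theta\le\sqrt d$. With $\bigO(d\theta^{-2}\log^2d)$ evaluations of $A$ and storage $\bigO(\max(m,d))$ one can compute a vector $w\ge\one$ with $\norm{w}\le2\sqrt d$ such that, with probability at least $19/20$,
\[
  A^*Aw\le4\theta\norm{A}^2w .
\]
\end{lemma}
\begin{proof}
Let $p=\lceil2d\theta^{-2}\ln(40bd)\rceil$ and $u^0=\one$. For $k=0,\dots,b-1$ we draw new sign vectors $\xi^1,\dots,\xi^p$ and set
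\[
  z^k=\frac1p\sum_{r=1}^p\scp{Au^k}{A\xi^r}\,\xi^r,\qquad
  u^{k+1}=2^{-k-1}\sqrt d\,\frac{\abs{z^k}}{\norm{z^k}},
\]
with $u^{k+1}=0$ if $z^k=0$. Let $w=u^0+\dots+u^b$. This takes $b(p+1)$ evaluations. We have $w\ge\one$ and $\norm{u^k}\le2^{-k}\sqrt d$, hence $\norm{w}\le2\sqrt d$.

The vectors $u^k$ do not depend on the scale of $A$, so we assume that $M=A^*A$ has norm one. The error
\[
  z^k_j-(Mu^k)_j=\frac1p\sum_{r=1}^p\sum_{l\ne j}(Mu^k)_l\,\xi^r_l\xi^r_j
\]
is a sum of independent signs whose squared coefficients add up to at most $4^{-k}d/p$. By Hoeffding's inequality its modulus exceeds $\theta2^{-k}$ with probability at most $2\exp(-p\theta^2/(2d))\le1/(20bd)$. With probability at least $19/20$ this happens for no pair $(k,j)$. In that case $\norm{z^k}\le(1+\theta)2^{-k}\sqrt d\le2\theta\,2^{-k}\sqrt d$, and therefore
\[
  Mu^k\le\abs{z^k}+\theta2^{-k}\one\le4\theta u^{k+1}+\theta2^{-k}\one\qquad\text{for }k<b .
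\]
Also $Mu^b\le\norm{u^b}\one\le\one$. Summation gives $Mw\le4\theta(w-\one)+(2\theta+1)\one\le4\theta w$.
\end{proof}

\begin{theorem}\label{thm:nonneg}
For every $A\in\RR^{m\times d}$ with nonnegative entries, $\norm{A}$ can be computed to accuracy $\eps$ with
\[
  \bigO\bigl(d^{1/3}\eps^{-4/3}\log^4d+\eps^{-2}\log^5d\bigr)
\]
evaluations of $A$ and storage $\bigO(\max(m,d))$.
\end{theorem}
\begin{proof}
The evaluation $A\one$ detects $A=0$, so let $A\neq0$. Take $w$ from Lemma~\ref{lem:weights} and put $n_j=\lceil w_j^2\rceil$ and $\tilde w_j=\sqrt{n_j}$. Then $w\le\tilde w\le\sqrt2\,w$. Let $A'$ arise from $A$ by replacing the column $Ae_j$ with $n_j$ copies of $Ae_j/\tilde w_j$, for every $j$. It has at most $5d$ columns, and one evaluation of $A'$ costs one evaluation of $A$. From $A'A'^*=AA^*$ we get $\norm{A'}=\norm{A}$.

We have $A'\one=A\tilde w$. Since $A'$ and $A^*A$ are nonnegative, the inequality in Lemma~\ref{lem:weights} implies
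\[
  \gamma(A')=\max_j\frac{(A^*A\tilde w)_j}{\tilde w_j}\le\sqrt2\max_j\frac{(A^*Aw)_j}{w_j}\le6\theta\norm{A'}^2 .
\]
So we apply Theorem~\ref{thm:main} to $A'$ with $K=6\theta$. Both stages succeed with probability at least $5/6-1/20>2/3$. They use $\bigO(d\theta^{-2}b^2+\theta\eps^{-2}b^5)$ evaluations, and $\theta=\max\{1,(d\eps^2)^{1/3}/b\}$ gives the claim.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In this section a method may choose its $q\le d$ queries $x^1,\dots,x^q$ adaptively and at random, and it has exact arithmetic and unlimited storage. We run it on random matrices. All estimates are uniform in the method, so we may fix its random choices. By Gram--Schmidt we may also assume that the queries are orthonormal.

We repeatedly use the following consequence of rotational invariance. Let $G$ have independent standard normal entries, and let each $x^t$ depend on $G$ only through $Gx^1,\dots,Gx^{t-1}$. Then $Gx^1,\dots,Gx^q$ are independent standard normal vectors, and given these, $G$ is still standard normal on the orthogonal complement of the queries.

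\subsection{Singular vectors and the dependence on $K$ and $\eps$}

First we show that the gain in Section~\ref{sec:method} is out of reach for methods that return $\norm{Av}$ for a unit vector $v$.

\begin{proposition}\label{prop:lower-vector}
Let $d$ be large. Suppose that for every nonnegative $A\in\RR^{1\times d}$ with $K(A)\le2$, a method finds with probability at least $2/3$ a unit vector $v$ with $\norm{Av}\ge(1-10^{-4})\norm{A}$. Then $q>d/2-1$.
\end{proposition}
\begin{proof}
Let $A=a^*$ with $a$ uniform in $[0,1]^d$. Then $K(A)=\norm{a}_\infty\norm{a}_1/\norm{a}^2$ tends to $3/2$ in probability. Assume $q\le d/2-1$, treat $v$ as one more query, and let $P$ be the projection onto the span of the $q+1$ orthonormalized queries. Success implies
\[
  \norm{a-Pa}^2\le2\cdot10^{-4}d .
\]
If $a$ were standard normal, the left-hand side would be $\chi^2$-distributed with $n=d-q-1\ge d/2$ degrees of freedom. By the Chernoff bound $\PP(\chi^2_n\le tn)\le(et)^{n/2}$, the event would have probability at most $(4e\cdot10^{-4})^{d/4}$. The uniform density is at most $(2\pi e)^{d/2}$ times the normal density. So the probability of success is at most $(16\pi^2e^3\cdot10^{-4})^{d/4}\le3^{-d/4}$, a contradiction.
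\end{proof}

The next bound is the standard argument for detecting a spiked covariance, cf.~\cite{BR}, together with an estimate of $K(A)$. For $k$ of order $\eps^2d$ it recovers the fact that general matrices need order $d$ evaluations.

\begin{proposition}\label{prop:lower-K}
There is an absolute constant $C$ with the following property. Let $\eps\le1/10$, $1\le k\le m$ and $d\ge Ck/\eps^2$. A method that computes $\norm{A}$ to accuracy $\eps$ for all $A\in\RR^{m\times d}$ with $K(A)\le C(k+\ln d)$ needs $q>k/(200\eps^2)$.
\end{proposition}
\begin{proof}
We may assume $m=k$. Let $G\in\RR^{k\times d}$ be standard normal, let $u$ be uniform in $\{\pm k^{-1/2}\}^k$, and consider $A^0=G$ and $A^1=(I_k+2\eps uu^*)G$. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ differ from $\sqrt d$ by at most $\sqrt k+t$~\cite[Thm.~II.13]{DS}. We apply this to $G$ and to each of its columns. For large $C$, with probability at least $0.99$, the singular values lie within $(1\pm\eps/4)\sqrt d$ and the columns have norm $\bigO(\sqrt{k+\ln d})$. Then
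\[
  (1+\eps)\norm{A^0}\le(1+\eps)(1+\tfrac\eps4)\sqrt d<(1+2\eps)(1-\tfrac\eps4)\sqrt d\le\norm{A^1}.
\]
Both matrices satisfy $r_{\max}\le\sqrt d\norm{A}\le2\norm{A}^2$ and $c_{\max}=\bigO(k+\ln d)$, and so they belong to the class. Hence the laws of the answers for $A^0$ and $A^1$ have total variation distance at least $2\cdot0.99\cdot\frac23-1=0.32$.

Given $u$, the answers are $q$ independent samples of $\cN(0,I_k)$ or of $\cN(0,I_k+\theta uu^*)$, where $\theta=4\eps+4\eps^2\le5\eps$. With an independent copy $u'$ of $u$, a Gaussian integral shows that the likelihood ratio has the second moment
\[
  \EE\bigl(1-\theta^2\scp{u}{u'}^2\bigr)^{-q/2}\le\EE\exp\bigl(q\theta^2\scp{u}{u'}^2\bigr)\le\bigl(1-2q\theta^2/k\bigr)^{-1/2}.
\]
The last step holds since the even moments of $\scp{u}{u'}$ are at most those of $\cN(0,1/k)$. For $q\le k/(200\eps^2)$ the bound is at most $1.16$, and the distance is at most $\frac12\sqrt{0.16}=0.2$, a contradiction.
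\end{proof}

\subsection{Optimality of the exponent $1/3$}
\label{sec:lower-nonneg}

We hide one large column in a sparse random matrix. Let
\[
  m=\lfloor d^{2/3}\rfloor,\qquad L=\ln d,\qquad\lambda=L^{-5},\qquad q\le d^{1/3}/L^7,
\]
and let $o(1)$ refer to $d\to\infty$. All of the following random objects are independent. Each of the supports $J_1,\dots,J_m\subset\{1,\dots,d\}$ contains each index independently with probability $1/m$. The numbers $g_{ij}$ and the entries of $G\in\RR^{m\times d}$ are standard normal. The index $j_*$ is uniform in $\{1,\dots,d\}$, and $u\in\{0,1\}^m$ has independent entries with mean $m^{-1/2}$. We put $B_{ij}=L+g_{ij}$ for $j\in J_i$ and $B_{ij}=0$ otherwise, and
\begin{equation}\label{eq:hard}
  A^0=B+d^{-1}(L\one\one^*+G),\qquad A^1=A^0+L^2ue_{j_*}^* .
\end{equation}

The small dense term acts as measurement noise. Indeed, after subtracting the known vector $d^{-1}L\scp{\one}{x^t}\one$, the answer of $A^0$ to $x^t$ is
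\begin{equation}\label{eq:noisy}
  Bx^t+d^{-1}\eta^t\qquad\text{with a new independent }\eta^t\sim\cN(0,I_m).
\end{equation}
For $A^1$ the same holds with $B+L^2ue_{j_*}^*$ in place of $B$. From here on we work with~\eqref{eq:noisy}, where we allow any queries with $\norm{x^t}\le1$. Probabilities refer to $A^0$ unless stated otherwise.

Consider the first $t$ queries and answers. Let $f_j=(x^1_j,\dots,x^t_j)\in\RR^t$, and let $y_i\in\RR^t$ collect the $i$-th entries of the answers. For a set $J$ define
\[
  \Sigma_t(J)=d^{-2}I_t+\sum_{j\in J}f_jf_j^*,
\]
and let $\varphi_J$ be the density of $\cN(L\sum_{j\in J}f_j,\Sigma_t(J))$. Given $B$, the density of the answers is a product of normal densities, in which the queries are functions of the answers. We fix the answers and integrate over the $g_{ij}$. This shows that, in spite of the adaptivity, the density of the answers given the supports is
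\begin{equation}\label{eq:density}
  \prod_{i=1}^m\varphi_{J_i}(y_i).
\end{equation}
Adding a fixed vector $\alpha\in\RR^m$ to column $j$ of $B$ replaces $\varphi_{J_i}(y_i)$ by $\varphi_{J_i}(y_i-\alpha_if_j)$. So it multiplies~\eqref{eq:density} by
\begin{equation}\label{eq:ratio}
  \Lambda_j(\alpha)=\exp\Bigl(\sum_{i=1}^m\bigl(\alpha_iz_{ij}-\tfrac12\alpha_i^2\kappa_{ij}\bigr)\Bigr),
\end{equation}
where
\[
  \kappa_{ij}=f_j^*\Sigma_t(J_i)^{-1}f_j,\qquad
  z_{ij}=f_j^*\Sigma_t(J_i)^{-1}\Bigl(y_i-L\sum_{l\in J_i}f_l\Bigr).
\]
As a likelihood ratio, $\Lambda_j(\alpha)$ has expectation one given the supports.

Our task is to show that for most columns $j$ the numbers $\kappa_{ij}$ are small in all rows simultaneously. To this end we define sets $\emptyset=H_0\subset H_1\subset\dots\subset H_q$ of exceptional columns. At time $t$ we start from $H=H_{t-1}$ and consider
\[
  \Gamma=d^{-2}I_t+\frac1m\sum_{j\notin H}f_jf_j^* .
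\]
As long as some $j\notin H$ has $f_j^*\Gamma^{-1}f_j>\lambda$, we add the first such $j$ to $H$ and update $\Gamma$. We call the results $H_t$ and $\Gamma_t$. They depend only on $x^1,\dots,x^t$.

\begin{lemma}\label{lem:exceptional}
It holds that $\abs{H_q}\le2d/L$.
\end{lemma}
\begin{proof}
Adding $j$ to $H$ multiplies $\det\Gamma$ by $1-f_j^*\Gamma^{-1}f_j/m\le e^{-\lambda/m}$. Passing from $t-1$ to $t$ borders $\Gamma$ by a row and a column with diagonal entry at most $d^{-2}+1/m\le1$, which does not increase the determinant. Thus $d^{-2q}\le\det\Gamma_q\le e^{-\lambda\abs{H_q}/m}$, and $\abs{H_q}\le2qmL^6\le2d/L$.
\end{proof}

We call a set $J$ \emph{$t$-good} if $\Sigma_r(J)\succeq\Gamma_r/8$ for $r=1,\dots,t$. By construction, at time $t$ we have
\begin{equation}\label{eq:kappa}
  \kappa_{ij}\le8\lambda\qquad\text{if $J_i$ is $t$-good and $j\notin H_t$}.
\end{equation}
For queries fixed in advance, the next lemma would follow directly from a matrix Chernoff bound. The adaptive case is proved in Appendix~\ref{sec:appendix}.

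\begin{lemma}\label{lem:good}
With probability $1-o(1)$, all sets $J_1,\dots,J_m$ are $q$-good.
\end{lemma}

\begin{theorem}\label{thm:lower-nonneg}
Let $c\ge1$ be fixed, let $d$ be large enough and $m\ge d^{2/3}$. Suppose that for every nonnegative $A\in\RR^{m\times d}$, a method returns with probability at least $2/3$ a number between $\norm{A}$ and $c\norm{A}$. Then it needs more than $d^{1/3}/\ln^7d$ evaluations.
\end{theorem}
\begin{proof}
Since zero rows can be appended, it suffices to consider $m=\lfloor d^{2/3}\rfloor$ and the matrices~\eqref{eq:hard}. Assume $q\le d^{1/3}/L^7$.

With probability $1-o(1)$, all $\abs{g_{ij}}$ and $\abs{G_{ij}}$ are at most $L$, all $J_i$ have at most $2d/m$ elements, every index lies in at most $L$ of the $J_i$, and $\norm{u}^2\ge\sqrt m/2$. (For the third property, a given index lies in $k$ or more sets with probability at most $1/k!$.) Then $A^0$ and $A^1$ are nonnegative, and
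\[
  \norm{A^0}^2\le r_{\max}c_{\max}=\bigO(L^3d^{1/3}),\qquad
  \norm{A^1}^2\ge\norm{A^1e_{j_*}}^2\ge\tfrac12L^4\sqrt m .
\]
The ratio of these bounds tends to infinity. Hence the laws of the answers for $A^0$ and $A^1$ have total variation distance at least $1/3-o(1)$. We show that the distance is $o(1)$.

Fix the supports and $j=j_*$. We \emph{stop} the method at the first query that would make some $\kappa_{ij}$ larger than $8\lambda$, and replace this query and all later ones by zero. The stopped method is again an adaptive method for~\eqref{eq:noisy}, and it always has $\kappa_{ij}\le8\lambda$ for all $i$. Its likelihood ratio between $A^1$ and $A^0$ is $R=\EE_u\Lambda_j(L^2u)$. For an independent copy $u'$ of $u$, formula~\eqref{eq:ratio} gives
\[
  \Lambda_j(L^2u)\,\Lambda_j(L^2u')\le\Lambda_j\bigl(L^2(u+u')\bigr)\exp\bigl(8\lambda L^4\scp{u}{u'}\bigr).
\]
We take expectations, first over the answers. Since $\lambda L^4=1/L$, we obtain
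\[
  \EE R^2\le\EE\exp\bigl(\tfrac8L\scp{u}{u'}\bigr)=\Bigl(1+\frac{e^{8/L}-1}{m}\Bigr)^m=1+o(1).
\]
So the distance for the stopped method is at most $\frac12(\EE R^2-1)^{1/2}=o(1)$, uniformly in the supports and in $j$.

On the answer sequences that cause no stop, the original and the stopped method have the same densities. Thus the distance for the original method is at most $o(1)$ plus the probability of a stop under $A^0$. We average this bound over the supports and $j_*$. By~\eqref{eq:kappa}, a stop requires that in the original run some $J_i$ is not $q$-good or that $j_*\in H_q$. Under $A^0$ the index $j_*$ is independent of $H_q$, so both events have probability $o(1)$ by Lemmas~\ref{lem:good} and~\ref{lem:exceptional}.
\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}

For fixed accuracy and up to logarithmic factors, computing $\norm{A}$ without the adjoint takes $d$ evaluations for general matrices, $d^{1/3}$ for nonnegative matrices, and a constant number for matrices with bounded $K(A)$. The last class contains the tomographic projectors and rotations from Section~\ref{sec:motivation}. The two sublinear bounds are attained with linear storage.

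These results are asymptotic. With the constants given here, the bound in Theorem~\ref{thm:main} falls below $d$ only in dimensions far beyond those of current applications, and we have not tested the method numerically. We did not optimize the constants or the power of the logarithm, and it is open how far they can be reduced.

Two further cases remain to be settled. One is that of nonnegative matrices with $m<d^{2/3}$ rows. The other is that of signed matrices for which only the ratio $\norm{\abs{A}}/\norm{A}$ is bounded. There the weights in Lemma~\ref{lem:weights} would have to be computed for $\abs{A}$, which we cannot evaluate.

\appendix

\section{Appendix}
\label{sec:appendix}

We use the matrix Chernoff bound~\cite[Thm.~1.1]{Tropp} in the following form. If $Y_k$ are finitely many independent positive semidefinite $t\times t$ matrices with $\norm{Y_k}\le\lambda$ and $\sum_k\EE Y_k\succeq\mu I_t$, then
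\begin{equation}\label{eq:chernoff}
  \PP\Bigl(\sum_kY_k\not\succeq\tfrac\mu2I_t\Bigr)\le t\,e^{-\mu/(8\lambda)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Fix a row $i$ and a time $1\le t\le q$. We show that for large $d$
\begin{equation}\label{eq:one-step}
  \PP\bigl(J_i\text{ is $(t-1)$-good but not $t$-good}\bigr)\le8d\,e^{-L^2/2}+q\,e^{-L^5/32}.
\end{equation}
Every set is $0$-good, so summation over $i$ and $t$ then proves the lemma. The idea is that, given the first $t-1$ answers, $J_i$ still contains a random set of density $1/(4m)$ outside $H_t$ with high probability.

\emph{Step 1: The numbers $z_{ij}$ are small.} In Steps 1 and 2, the quantities $\kappa_{ij}$, $z_{ij}$, $y_i$ and $\varphi_J$ refer to time $t-1$; for $t=1$ we read $\kappa_{ij}=z_{ij}=0$ and $\varphi_J=1$. Call $J_i$ \emph{typical} if $\abs{z_{ij}}\le L\sqrt{8\lambda}$ for all $j\notin H_{t-1}$. If $\kappa_{ij}\le8\lambda$ and $\abs{z_{ij}}>L\sqrt{8\lambda}$, then $\Lambda_j(\alpha)>e^{L^2/2}$ for one of the two vectors $\alpha=\pm Le_i/\sqrt{8\lambda}$. By Markov's inequality, \eqref{eq:kappa} and a union bound over all $j$,
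\begin{equation}\label{eq:typical}
  \PP\bigl(J_i\text{ is $(t-1)$-good but not typical}\bigr)\le2d\,e^{-L^2/2}.
\end{equation}

\emph{Step 2: Inserting an index.} Condition on the first $t-1$ answers. This fixes $x^1,\dots,x^t$, $H_t$ and $\Gamma_t$, so being good or typical is now a property of the set $J=J_i$ alone. Condition also on $J$ being $(t-1)$-good, and let $\pi$ be the resulting law of $J$. Since~\eqref{eq:density} factorizes over the rows,
\[
  \pi(J)\propto(m-1)^{-\abs{J}}\varphi_J(y_i)\qquad\text{for $(t-1)$-good $J$}.
\]
Let $J$ be $(t-1)$-good and typical, and let $j\notin J\cup H_{t-1}$. Then $J\cup\{j\}$ is $(t-1)$-good as well, because $\Sigma_r(J)$ increases with $J$. With $a\sim\cN(L,1)$, Jensen's inequality gives
\[
  \frac{\varphi_{J\cup\{j\}}(y_i)}{\varphi_J(y_i)}
  =\EE_a\exp\bigl(az_{ij}-\tfrac12a^2\kappa_{ij}\bigr)
  \ge\exp\bigl(-L^2\sqrt{8\lambda}-4(L^2+1)\lambda\bigr)\ge\frac12
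\]
for large $d$. Hence
\begin{equation}\label{eq:insert}
  \pi(J\cup\{j\})\ge\frac{\pi(J)}{2m}.
\end{equation}

\emph{Step 3: Coupling.} Under $\pi$, reveal for the indices $j\notin H_t$, one after another, whether $j\in J$. Given what has been revealed before $j$, let $p_j$ be the probability that $j\in J$, and let $c_j$ be the probability that $J$ is not typical. We sum~\eqref{eq:insert} over the typical sets that agree with the revealed information and do not contain $j$. This yields
\[
  p_j\ge\frac{1-p_j-c_j}{2m}.
\]
So $c_j\le1/4$ implies $p_j\ge1/(4m)$. The $c_j$ form a nonnegative martingale. By Doob's inequality, one of them exceeds $1/4$ with probability at most $4\pi(\text{not typical})$.

Now generate $J\setminus H_t$ from independent variables $\omega_j$, uniform in $[0,1]$, by the rule that $j\in J$ if $\omega_j\le p_j$. The set $J'=\{j\notin H_t:\omega_j\le1/(4m)\}$ contains its elements independently, and $J'\subset J$ except with probability $4\pi(\text{not typical})$.

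\emph{Step 4: Concentration.} From now on $f_j$ refers to time $t$. The matrix $\Gamma_t^{-1/2}\Sigma_t(J')\Gamma_t^{-1/2}$ is the sum of the terms $\Gamma_t^{-1/2}f_jf_j^*\Gamma_t^{-1/2}$ with $j\in J'$ and of the constant matrix $d^{-2}\Gamma_t^{-1}$. The former have norm at most $\lambda$ by the definition of $H_t$. We split the latter into equal parts of norm at most $\lambda$. Since $\EE\Sigma_t(J')\succeq\Gamma_t/4$, we can apply~\eqref{eq:chernoff} with $\mu=1/4$. Together with Step~3 this gives
\[
  \pi\bigl(\Sigma_t(J)\not\succeq\Gamma_t/8\bigr)\le4\pi(\text{not typical})+q\,e^{-1/(32\lambda)} .
\]
We multiply by the conditional probability that $J_i$ is $(t-1)$-good, average over the first $t-1$ answers and use~\eqref{eq:typical}. This proves~\eqref{eq:one-step}.
\end{proof}

\end{document}
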